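# The sharp parameter threshold of a three-term derivative-free projection method for monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Cao's three-term Dai–Yuan projection method for convex constrained monotone equations contains a parameter $r$. For $r>1$ it is known to have sufficient descent constant $1-1/r$ and to converge on solvable Lipschitz problems. We prove that the method is well defined and convergent on all solvable continuous monotone problems if and only if $r\geqslant 1/2$, and that the best descent constant is then $1-1/(2r)$. For every $r<1/2$ and all line search parameters, it breaks down on a $2\times2$ positive definite linear system. For $L$-Lipschitz problems with $L$ large, the threshold lies below $1/2$ by an amount of exact order $L^{-1}$ for monotone maps and $L^{-1/2}$ for gradients of convex functions. Finally, for $r\geqslant1/2$, large $L$ and small $\varepsilon$, the worst-case number of iterations needed to reach residual $\varepsilon$ has exact order $L^4R^2/(\sigma^2\varepsilon^2)$. Here $\sigma$ is the line search constant and $R$ is the initial distance to the solution set.

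**KEYWORDS:** nonlinear monotone equations, three-term conjugate gradient method, projection method, sharp threshold, lower bound

**MSC2010:** 90C30 65K05

## INTRODUCTION

This paper concerns the constrained system

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

in which $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(F(x)-F(y))^{\mathrm T}(x-y)\geqslant0,\quad\forall\,x,y\in\mathbb R^n. \tag{2}$$

A standard approach for large $n$ couples a conjugate gradient direction with the hyperplane projection step of Solodov and Svaiter [1]. Liu and Feng [2] built such a method on the Dai–Yuan (DY) formula [3], while Gao and He [4] and Koorapetse and Kaelo [5] used three-term directions. Cao [6] joined these two lines in the TTMDY method, whose DY denominator is safeguarded by the term $r\|F(x_k)\|\|d_k\|$. For $r>1$, Cao proved sufficient descent with constant $1-1/r$, and $\liminf\|F(x_k)\|=0$ for solvable Lipschitz problems. Later convergence frameworks, such as that of Gonçalves and Menezes [7], impose safeguards on every direction as a hypothesis, so they do not decide which values of $r$ are admissible. We know of no analysis of the TTMDY method for $r\leqslant1$, and of no lower bound for it.

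In this paper we determine how far the two theorems of [6] can be improved. All results refer to exact arithmetic and hold for arbitrary fixed line search parameters.

- The method solves every solvable problem (1) exactly when $r\geqslant1/2$, and the best descent constant is $1-1/(2r)$ (Theorems 1, 2 and 4). The endpoint is included, although the descent constant vanishes there.
- On $L$-Lipschitz problems, as $L\to\infty$, the threshold is $1/2-\Theta(L^{-1})$. On the subclass of gradients of convex functions it is $1/2-\Theta(L^{-1/2})$ (Theorems 3 and 5).
- For $r\geqslant1/2$, large $L$ and small $\varepsilon$, the worst-case iteration complexity is $\Theta(L^4R^2/(\sigma^2\varepsilon^2))$, with constants independent of $r$ (Theorems 2 and 6).

Several ingredients are classical. The factor $1/2$ comes from a form of Buzano's inequality [8]. The distance estimate and the compactness argument follow [1]. Our observation that a poor direction corrects itself is in the spirit of the self-adjusting property found by Dai [9] for the DY method in optimization.

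The order $\varepsilon^{-2}$ is also familiar. Golowich et al. [10] proved a lower bound of order $L^2R^2/\varepsilon^2$ for a class of stationary methods that includes the extragradient method. Yoon et al. [11] give an upper bound of that order for the unconstrained hyperplane step with a different line search. The new point in Theorem 6 is that the TTMDY method really loses the further factor $(L/\sigma)^2$.

All norms below are Euclidean.

## ALGORITHM

Let $P_\Omega$ be the metric projection onto $\Omega$, which is nonexpansive. We write $F_k=F(x_k)$ and recall the method of [6], now allowing every $r>0$.

**Algorithm 1 (TTMDY method)**

**Step 0:** Choose $\rho\in(0,1)$, $\beta,\sigma,r>0$ and $x_0\in\mathbb R^n$ with $F_0\ne0$. Put $d_0=-F_0$ and $k=0$.

**Step 1:** Let $\alpha_k$ be the largest number $\alpha$ in $\mathcal G=\{\beta\rho^i\mid i=0,1,\ldots\}$ such that

$$-F(x_k+\alpha d_k)^{\mathrm T}d_k\geqslant\sigma\alpha\|d_k\|^2, \tag{3}$$

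and put $z_k=x_k+\alpha_kd_k$.

**Step 2:** Compute

$$x_{k+1}=P_\Omega[x_k-\lambda_kF(z_k)],\qquad \lambda_k=\frac{F(z_k)^{\mathrm T}(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 3:** Stop if $F_{k+1}=0$. Otherwise put

$$d_{k+1}=-F_{k+1}+\frac{\|F_{k+1}\|^2}{d_k^{\mathrm T}w_k}\,d_k-\frac{F_{k+1}^{\mathrm T}d_k}{d_k^{\mathrm T}w_k}\,y_k, \tag{4}$$

where $y_k=F_{k+1}-F_k$, $w_k=y_k+t_kd_k$ and $t_k=r\|F_k\|/\|d_k\|+\max\{0,-d_k^{\mathrm T}y_k/\|d_k\|^2\}$. Increase $k$ by one and return to Step 1.

We say that the method *breaks down at iteration $k$* if $F_k\neq0$ and $F_k^{\mathrm T}d_k\geqslant0$. The next remark explains the term.

**Remark 1** Suppose $F_k^{\mathrm T}d_k\geqslant0$. By (2), the left side of (3) is nonpositive for all $\alpha>0$. Thus no step-size exists if $d_k\ne0$, and Step 3 divides by zero if $d_k=0$.

Conversely, suppose $F_k^{\mathrm T}d_k<0$. Then (3) holds for small $\alpha$ by continuity, and it forces $F(z_k)\ne0$. (For this reason we have omitted the test $F(z_k)=0$ of [6].) Moreover,

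$$d_k^{\mathrm T}w_k=r\|F_k\|\|d_k\|+\max\{0,d_k^{\mathrm T}y_k\}>0,$$

so iteration $k$ can be carried out.

We use the normalized quantities

$$u_k=\frac{F_k}{\|F_k\|},\quad v_k=\frac{d_k}{\|d_k\|},\quad c_k=-u_k^{\mathrm T}v_k,\quad \gamma_k=-\frac{F_k^{\mathrm T}d_k}{\|F_k\|^2},$$

$$a_k=u_{k+1}^{\mathrm T}u_k,\quad b_k=u_{k+1}^{\mathrm T}v_k,\quad q_k=\frac{\|F_{k+1}\|}{\|F_k\|},\quad\eta_k=\frac{\|y_k\|}{\|F_k\|}.$$

Then $d_k^{\mathrm T}w_k=\delta_k\|F_k\|\|d_k\|$, where

$$\delta_k=r+\max\{0,\,q_kb_k+c_k\}\in[r,\,r+\eta_k].$$

Formula (4) becomes

$$\frac{d_{k+1}}{\|F_{k+1}\|}=-u_{k+1}+\frac1{\delta_k}\Big(q_kv_k-b_k\frac{y_k}{\|F_k\|}\Big). \tag{5}$$

Taking the inner product with $u_{k+1}$ gives

$$\gamma_{k+1}=1-\frac{a_kb_k}{\delta_k}. \tag{6}$$

The estimate in [6] amounts to $a_kb_k\leqslant1$. The following theorem uses in addition that $u_k$ and $v_k$ form an obtuse angle.

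**Theorem 1** *Let $r\geqslant1/2$. Then the TTMDY method never breaks down, and every direction it generates satisfies*

$$F_k^{\mathrm T}d_k<-\Big(1-\frac1{2r}\Big)\|F_k\|^2. \tag{7}$$

*Proof:* We have

$$4a_kb_k\leqslant(a_k+b_k)^2\leqslant\|u_k+v_k\|^2=2(1-c_k).$$

Hence, for any $r>0$, (6) yields

$$\gamma_{k+1}\geqslant1-\frac{1-c_k}{2r}. \tag{8}$$

Now $\gamma_0=1$. If $\gamma_k>0$, then $c_k>0$, and (8) gives $\gamma_{k+1}>1-1/(2r)\geqslant0$. The result follows by induction. □

For the value $r=1.1$ used in [6], this raises the descent constant from $1/11$ to $6/11$.

## GLOBAL CONVERGENCE

At $r=1/2$, inequality (7) gives only strict descent. In this section we show that strict descent is enough, for every $r>0$.

**Assumption A**

(i) $F$ is continuous and monotone on $\mathbb R^n$, and (1) has a nonempty solution set $\Omega^*$.

(ii) $F$ is $L$-Lipschitz on $\mathbb R^n$.

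Put $s_k=\|z_k-x_k\|$ and $p_k=\lambda_k\|F(z_k)\|$. The first lemma collects standard properties of the projection step.

**Lemma 1** *Suppose that Assumption A(i) holds and iteration $k$ is carried out. Then, for $x^*\in\Omega^*$,*

$$\|x_{k+1}-x^*\|^2\leqslant\|x_k-x^*\|^2-p_k^2, \tag{9}$$

$$p_k\leqslant s_k\leqslant\frac{c_k\|F_k\|}{\sigma},\qquad \sigma s_k^2\leqslant p_k\|F(z_k)\|\leqslant s_kc_k\|F_k\|. \tag{10}$$

*If $k\geqslant1$, then also $\|x_{k+1}-x_k\|\leqslant p_k$.*

*Proof:* By (2), $F(z_k)^{\mathrm T}(x_k-x^*)\geqslant F(z_k)^{\mathrm T}(x_k-z_k)=\lambda_k\|F(z_k)\|^2$. Expanding $\|x_k-\lambda_kF(z_k)-x^*\|^2$ and using nonexpansiveness gives (9). By (3) and (2),

$$\sigma s_k\leqslant-F(z_k)^{\mathrm T}v_k\leqslant c_k\|F_k\|.$$

Since $p_k\|F(z_k)\|=-s_kF(z_k)^{\mathrm T}v_k$, this gives (10). The last assertion holds because $x_k\in\Omega$ for $k\geqslant1$. □

By (10), a direction nearly orthogonal to $F_k$ produces a short step. The next lemma shows that a step which changes $F$ little is followed by a good direction.

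**Lemma 2** *Suppose that $c_k>0$, $F_{k+1}\neq0$ and $\eta_k\leqslant1$.*

*(i) If $\eta_k^2\leqslant2r$, then $\gamma_{k+1}>0$.*

*(ii) If $\eta_k\leqslant\bar\eta:=\min\{r,1\}/2$, then*

$$\|d_{k+1}\|\geqslant\tfrac12\|F_{k+1}\|,\qquad c_{k+1}\geqslant\bar c:=\frac r{2r+4}.$$

*Proof:* We have

$$\eta_k^2=q_k^2-2q_ka_k+1=(a_k-q_k)^2+1-a_k^2.$$

Thus $\eta_k\leqslant1$ implies $a_k>0$. If $b_k\leqslant0$, then $\gamma_{k+1}\geqslant1$ by (6). If $b_k>0$, then

$$b_k=(u_{k+1}-a_ku_k)^{\mathrm T}v_k-a_kc_k\leqslant\sqrt{1-a_k^2}.$$

Hence $\eta_k^2\geqslant(a_k-q_k)^2+b_k^2$, so that $b_k\leqslant\eta_k$ and $b_k(a_k-q_k)\leqslant\eta_k^2/2$. In this case (6) gives

$$\delta_k\gamma_{k+1}=r+c_k-b_k(a_k-q_k)>r-\frac{\eta_k^2}2,\qquad\gamma_{k+1}\geqslant1-\frac{\eta_k}r.$$

This proves (i), and shows that $\gamma_{k+1}\geqslant1/2$ in (ii). In the latter case $q_k+\eta_k\leqslant1+2\eta_k\leqslant2$, so (5) gives $\|d_{k+1}\|\leqslant(1+2/r)\|F_{k+1}\|$. Both claims now follow from $c_{k+1}\|d_{k+1}\|=\gamma_{k+1}\|F_{k+1}\|$. □

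Let $R=\operatorname{dist}(x_0,\Omega^*)$, and let $N(\varepsilon)$ be the first index $k\geqslant1$ with $\|F_k\|\leqslant\varepsilon$.

**Theorem 2** *Suppose that Assumption A(i) holds and the TTMDY method does not break down, as is the case when $r\geqslant1/2$. Then it stops at a solution of (1), or $\{x_k\}$ converges to one. If Assumption A(ii) also holds, then*

$$N(\varepsilon)\leqslant2+\frac{32R^2}{\sigma^2\tau^4\varepsilon^2},\qquad\tau=\min\Big\{\frac\beta2,\frac{\rho\bar c}{L+\sigma}\Big\}. \tag{11}$$

*Proof:* If $\alpha_k<\beta$, then $\alpha_k/\rho$ violates (3), and therefore

$$c_k\|F_k\|\leqslant\|F(x_k+s_kv_k/\rho)-F_k\|+\sigma s_k/\rho. \tag{12}$$

Consider an infinite run. By Lemma 1, $\{x_k\}$ and $\{z_k\}$ are bounded and $p_k\to0$. Hence $s_k\to0$ by (10), and $y_k\to0$ by uniform continuity of $F$ on bounded sets.

Assume that $\inf_k\|F_k\|>0$. Then $\eta_k\to0$. By Lemma 2(ii), $c_k$ and $\|d_k\|$ are bounded away from zero for large $k$, and so $\alpha_k\to0$. Thus (12) applies for large $k$. Its right side tends to zero and its left side does not, a contradiction. Hence $\{x_k\}$ has a cluster point in $\Omega^*$, and by (9) the whole sequence converges to it.

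Now let $F$ be $L$-Lipschitz, and let iterations $k\geqslant1$ and $k+1$ be carried out. If $\eta_k\leqslant\bar\eta$, then Lemma 2(ii) and (12) give $s_{k+1}\geqslant\tau\|F_{k+1}\|$. Since $L\tau\leqslant1$ and $q_k\geqslant1/2$, it follows from (10) that

$$p_{k+1}\geqslant\frac{\sigma s_{k+1}^2}{\|F_{k+1}\|+Ls_{k+1}}\geqslant\frac{\sigma\tau^2}2\|F_{k+1}\|\geqslant\frac{\sigma\tau^2}4\|F_k\|.$$

If $\eta_k>\bar\eta$, then Lemma 1 and $\bar c\leqslant\bar\eta$ give

$$p_k\geqslant\frac{\|y_k\|}L\geqslant\frac{\bar\eta}L\|F_k\|\geqslant\frac{\sigma\tau^2}4\|F_k\|.$$

In both cases $\sigma^2\tau^4\|F_k\|^2\leqslant16(p_k^2+p_{k+1}^2)$. By (9), $\sum_kp_k^2\leqslant R^2$. Summing over $1\leqslant k\leqslant N(\varepsilon)-2$ proves (11). □

**Remark 2** For $r\geqslant1/2$ we have $\bar c\geqslant1/10$, so (11) does not deteriorate as the descent constant tends to zero. The proof also covers every $r>0$ if each non-descent direction is replaced by $-F_k$, because Lemma 2 rules out such a restart after a step with $\eta_k\leqslant\bar\eta$.

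When $L$ is given, the unmodified method is safe slightly below $1/2$.

**Theorem 3** *Under Assumption A, the TTMDY method does not break down in either of the following cases:*

*(i) $r\geqslant\dfrac12-\dfrac{\sigma}{2(L+\sigma)}$;*

*(ii) $F$ is the gradient of a convex function, $L\geqslant\sigma$, and $r\geqslant\dfrac12-\dfrac14\sqrt{\sigma/L}$.*

*Proof:* Suppose that the method breaks down at iteration $k+1$. By (8), $0<c_k\leqslant1-2r$. In particular $r<1/2$, and $k\geqslant1$ because $c_0=1$. Lemma 2(i) and Lemma 1 give

$$2r<\sqrt{2r}<\eta_k\leqslant Lp_k/\|F_k\|. \tag{13}$$

By (10), this implies $2r<L(1-2r)/\sigma$, which contradicts (i).

In case (ii) we have $r\geqslant1/4$ and $Lc_k^2/\sigma\leqslant1/4$. By the Baillon–Haddad theorem [12], an $L$-Lipschitz gradient of a convex function satisfies $\|F(x)-F(y)\|^2\leqslant L(F(x)-F(y))^{\mathrm T}(x-y)$. Since $F(z_k)^{\mathrm T}v_k<0$, we obtain

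$$\|F(z_k)-F_k\|^2\leqslant Ls_kc_k\|F_k\|\leqslant\tfrac14\|F_k\|^2.$$

Hence $\|F(z_k)\|\geqslant\|F_k\|/2$, and (10) gives $Lp_k/\|F_k\|\leqslant2Lc_k^2/\sigma\leqslant1/2$. This contradicts (13). □

## EXAMPLES AND LOWER BOUNDS

In this section we construct three problems which show that the preceding results are sharp. The parameters $\beta,\rho,\sigma$ are arbitrary and fixed.

If $F$ is linear and $F_k^{\mathrm T}d_k<0$, then (3) reads $\alpha J_k\leqslant1$, where

$$J_k=\frac{d_k^{\mathrm T}F(d_k)+\sigma\|d_k\|^2}{-F_k^{\mathrm T}d_k}.$$

For linear problems we therefore have

$$\alpha\in\mathcal G,\quad\rho<\alpha J_k<1\quad\Longrightarrow\quad\alpha_k=\alpha. \tag{14}$$

The first two problems share a mechanism. The first iteration multiplies the residual norm by about $Q\gg1$. The DY numerator then makes $d_1$ almost orthogonal to $F_1$. The second iteration produces a small residual that points away from both $F_1$ and $d_1$, so that (8) is almost an equality.

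**Problem 4.1.** Let $r$ lie in a compact interval $I\subset(0,\infty)$. Fix $\bar\alpha\in\mathcal G$ with $\sigma\bar\alpha<1/4$, and choose $\mu>0$ such that $\max\{\rho,3/4\}<\bar\alpha(\mu+\sigma)<1$. Put

$$\varphi=1-\bar\alpha\mu\in(0,\tfrac12),\qquad\delta=r+1-\varphi,\qquad h=1-\varphi/\delta\in(0,1).$$

Fix $\vartheta\in(\rho,1)$ with $\vartheta>h$ for all $r\in I$. For a small $\nu\in\mathcal G$ and a parameter

$$\tfrac13\leqslant\ell\leqslant\ell_+:=\frac2{2h+1-\vartheta}<\frac1h,$$

define

$$S=\frac{\delta^2(\vartheta-\ell h^2)}{\mu+\sigma},\quad Q=\sqrt{S/\nu},\quad\Lambda=\frac\ell\nu,\quad e=\frac{\varphi Q}{(\bar\alpha\Lambda)^2}.$$

The problem is

$$F(x)=\operatorname{diag}(\mu,\Lambda)\,x,\qquad\Omega=\mathbb R^2,\qquad x_0=(1/\mu,\ e/\Lambda).$$

**Lemma 3** *For all sufficiently small $\nu\in\mathcal G$ and all $r\in I$, there is an $\ell$ such that Problem 4.1 has Lipschitz constant $O(\nu^{-1})$, the method reaches iteration 2, and*

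$$\gamma_2=1-\frac1{2r}+O(\sqrt\nu). \tag{15}$$

*The implied constants depend only on $\beta,\rho,\sigma$ and $I$.*

*Proof:* The numbers $h$, $\ell$, $S$ and $1-\ell h$ are bounded above and bounded away from zero. So $Q$, $\Lambda$ and $e$ have exact orders $\nu^{-1/2}$, $\nu^{-1}$ and $\nu^{3/2}$. We write $\doteq$ for equality up to a factor $1+O(\nu)$ in each component, uniformly in $r$ and $\ell$.

*Iteration 0.* We have $F_0=-d_0=(1,e)$ and $J_0\doteq\mu+\sigma$, so $\alpha_0=\bar\alpha$ by (14). Hence

$$F(z_0)=\big(\varphi,\ e(1-\bar\alpha\Lambda)\big),\qquad\lambda_0\doteq\bar\alpha/\varphi,$$

$$F_1=\big(1-\lambda_0\mu\varphi,\ e+\lambda_0\Lambda e(\bar\alpha\Lambda-1)\big)\doteq(\varphi,Q).$$

It follows that $d_0^{\mathrm T}y_0\doteq1-\varphi$, $d_0^{\mathrm T}w_0\doteq\delta$ and $-F_1^{\mathrm T}d_0\doteq\varphi$. By (4),

$$d_1\doteq(-Q^2/\delta,\ -hQ),\qquad-F_1^{\mathrm T}d_1\doteq Q^2.$$

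*Iteration 1.* We obtain $\nu J_1\doteq S(\mu+\sigma)/\delta^2+\ell h^2=\vartheta$, so $\alpha_1=\nu$ by (14). Put $m=1-S\mu/\delta^2-\ell h^2$, which lies in $(1-\vartheta,1)$. The first component of $F(z_1)$ is $O(1)$, the second is $\doteq Q(1-\ell h)$, and $-F(z_1)^{\mathrm T}d_1\doteq mQ^2$. Therefore $\lambda_1\doteq\nu m/(1-\ell h)^2$, and

$$F_2=\Big(\varphi+O(\nu),\ \ Q\Big[1-\frac{\ell m}{1-\ell h}+O(\nu)\Big]\Big).$$

*Choice of $\ell$.* The fraction $\ell m/(1-\ell h)$ is at most $1/2$ at $\ell=1/3$ and at least $2$ at $\ell=\ell_+$. Since $\alpha_0$ and $\alpha_1$ do not depend on $\ell$, the vector $F_2$ is continuous in $\ell$. For small $\nu$, the intermediate value theorem gives an $\ell$ at which its two components sum to zero. Then

$$u_2=(1,-1)/\sqrt2,\qquad u_1=(0,1)+O(1/Q),\qquad v_1=(-1,0)+O(1/Q).$$

Thus $a_1b_1=1/2+O(1/Q)$. Both $q_1$ and $c_1$ are $O(1/Q)$, so $\delta_1=r+O(1/Q)$. Now (6) gives (15). □

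**Theorem 4** *Consider the problems $F(x)=Ax$, $\Omega=\mathbb R^2$, with $A$ diagonal and positive definite.*

*(i) For every $r\geqslant1/2$, no constant larger than $1-1/(2r)$ is valid in (7) for all these problems.*

*(ii) For every $0<r<1/2$, there is such a problem on which the method breaks down at iteration 2 from all starting points in a nonempty open cone.*

*Consequently, the TTMDY method is well defined and convergent on all problems satisfying Assumption A(i) if and only if $r\geqslant1/2$.*

*Proof:* Part (i) follows from (15) as $\nu\to0$. If $r<1/2$, then $\gamma_2<0$ for small $\nu$. This inequality and those used in (14) are strict, so they persist near $x_0$. Multiplying $x_0$ by a nonzero scalar merely rescales the run. This proves (ii). The last assertion follows from (ii) and Theorem 2. □

**Remark 3** In large dimension the failure occurs from ordinary starting points. Take $\mu,\Lambda,e$ from part (ii), let $A=\operatorname{diag}(\mu I_{n_1},\Lambda I_{n_2})$, and write $x_0=(x',x'')$. The run stays in the plane spanned by $(x',0)$ and $(0,x'')$, and it is isometric to the planar run from $(\|x'\|,\|x''\|)$. Let $n_1,n_2\to\infty$ with $n_2/n_1\to(e\mu/\Lambda)^2$. Then, for large $n_1$, the method breaks down from every nonzero multiple of $(1,\ldots,1)$, which is the type of starting point tested in [6]. By the law of large numbers, it also breaks down with probability tending to one from a standard Gaussian starting point.

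Problem 4.1 needs a Lipschitz constant of order $Q^2$. The next problem achieves the same effect with order $Q$. By Theorem 3(ii), no gradient of a convex function can do this.

**Problem 4.2.** Let $r\in[1/4,1/2]$, take $\bar\alpha$ as above, and put $K=5/\bar\alpha$. For a small $\nu\in\mathcal G$, define $Q>0$ and $W$ by

$$W=\sqrt{Q^2+(1+r)^2},\qquad 4\nu KQW=5(1+r).$$

Thus $Q$ has exact order $\nu^{-1/2}$. Introduce the orthonormal vectors

$$v=(Q,-1-r)/W,\qquad v'=(1+r,Q)/W.$$

Let $\Omega=\mathbb R^2$, $x_0=(-10,-10)$, and

$$F=K\big[H+(4Q^2/W-5)\,G+E\big].$$

The three maps are defined as follows.

*The map $E$* is $E(x)=\big(\max\{0,x^{(1)}-10\}/(1-\rho),\ 0\big)$, where $x^{(1)}$ is the first coordinate of $x$.

*The map $H$* is any strongly monotone, $200$-Lipschitz map with the values in Table 1. Its existence is proved below.

**Table 1** Prescribed values of $H$.

| $i$ | Point $X_i$ | Value $Y_i$ |
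|---|---|---|
| 1 | $(-10,-10)$ | $(-4,0)$ |
| 2 | $(10,-10)$ | $(-2,-2)$ |
| 3 | $(0,0)$ | $-4(1+r)(Q/W)\,v+5v'$ |
| 4 | $5v$ | $-2v+v'$ |
| 5 | $4v-2v'$ | $(-1,-1)$ |

*The map $G$* is given in polar coordinates $x=5v+\varrho e_\varrho$, where $e_\varrho=v\cos\theta+v'\sin\theta$, $e_\theta=-v\sin\theta+v'\cos\theta$ and $-\pi/6\leqslant\theta\leqslant11\pi/6$. On $[-\pi/6,\pi]$ put

$$\psi(\theta)=\sin\frac{6\theta+\pi}7,\qquad B(\theta)=\int_{-\pi/6}^\theta(\psi'^2-\psi^2),$$

so that $B(\pi)=-13\pi/84<0$. Put $\psi=0$ on $[\pi,11\pi/6]$. Let $B$ increase linearly to $0$ on $[\pi,7\pi/6]$ and vanish on $[7\pi/6,11\pi/6]$. Then

$$G(x)=\frac{\varrho}{5|B(\pi)|}\big(\psi(\theta)^2e_\varrho+B(\theta)e_\theta\big).$$

**Lemma 4** *For all sufficiently small $\nu\in\mathcal G$, the map $F$ of Problem 4.2 exists, is strongly monotone, and has Lipschitz constant $O(\nu^{-1/2})$. The method reaches iteration 2, and (15) holds. These statements are uniform in $r\in[1/4,1/2]$.*

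*Proof:* *Existence of $H$.* As $Q\to\infty$, the ten products $(Y_i-Y_j)^{\mathrm T}(X_i-X_j)$, $i<j$, taken in lexicographic order, tend to

$$40,\quad50-40r,\quad40,\quad34,\quad90+40r,\quad30,\quad2,\quad10+20r,\quad24+16r,\quad3.$$

So for large $Q$ they are all at least $1$. Also $\|Y_i-Y_j\|^2\leqslant100$ and $\|X_i-X_j\|^2\leqslant400$. Hence

$$\|Y_i-Y_j-100(X_i-X_j)\|^2\leqslant(100^2-\tfrac14)\|X_i-X_j\|^2.$$

Kirszbraun's theorem [13] states that a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. It provides a map $T$ with Lipschitz constant less than $100$ and $T(X_i)=Y_i-100X_i$. We may take $H(x)=100x+T(x)$.

*Properties of $G$.* The map $G$ is positively homogeneous about $5v$ and has a Lipschitz periodic angular profile. So it is Lipschitz with an absolute constant. Off three rays, its Jacobian in the frame $(e_\varrho,e_\theta)$ is a positive multiple of

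$$\begin{pmatrix}\psi^2&2\psi\psi'-B\\ B&\psi^2+B'\end{pmatrix}.$$

On the three sectors, the quadratic form of this matrix at $(\xi_1,\xi_2)$ equals $(\psi\xi_1+\psi'\xi_2)^2$, $B'\xi_2^2$ and $0$, respectively. All are nonnegative, so $G$ is monotone. Since $E$ is also monotone, $F$ is strongly monotone and $O(Q)$-Lipschitz. In particular, $F$ has a unique zero.

The vectors $X_1-5v$, $X_2-5v$ and $X_5-5v$ tend to $(-15,-10)$, $(5,-10)$ and $(-1,-2)$. Their limiting polar angles lie strictly between $7\pi/6$ and $11\pi/6$. Thus, for large $Q$, the map $G$ vanishes at $X_1,X_2,X_4,X_5$, while $G(X_3)=v'$. The map $E$ vanishes at all five points. Therefore

$$F(X_i)=KY_i\quad(i\ne3),\qquad F(X_3)=(0,4KQ).$$

*Iteration 0.* Here $d_0=(4K,0)$. The trial value $\bar\alpha$ gives the point $X_2$ and satisfies (3), because $\sigma\bar\alpha\leqslant1/2$. At any larger trial value, the first component of $E$ is at least $20/\rho$. By monotonicity, that of $F/K-E$ is at least $-2$, so (3) fails. Hence $z_0=X_2$, and Step 2 gives $x_1=X_3=0$. Now $q_0=Q$, $b_0=0$ and $\delta_0=1+r$, so (5) yields

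$$d_1=\frac{4KQW}{1+r}\,v=\frac5\nu\,v.$$

*Iteration 1.* The trial value $\nu$ gives the point $X_4$ and satisfies (3), because $2K\geqslant5\sigma$. A larger trial value gives a point $sv$ with $s\geqslant5/\rho$. By monotonicity of $H+E$,

$$v^{\mathrm T}F(sv)/K\geqslant-2+\Big(\frac{4Q^2}W-5\Big)\frac{(s-5)\,\psi(0)^2}{5|B(\pi)|}.$$

This is positive for large $Q$, so (3) fails. Hence $z_1=X_4$, and Step 2 gives $x_2=X_5$.

Finally, $u_2=-(1,1)/\sqrt2$, $u_1=(0,1)$ and $v_1=(1,0)+O(1/Q)$, while $q_1$ and $c_1$ are $O(1/Q)$. So (6) gives (15). □

Let $r_{\rm mon}(L)$ be the supremum of those $r$ for which the method breaks down, from some starting point, on some problem satisfying Assumption A with constant $L$. Define $r_{\rm grad}(L)$ in the same way, admitting only gradients of convex functions.

**Theorem 5** *There are constants $C$ and $L_0$, depending only on $\beta,\rho,\sigma$, such that for all $L\geqslant L_0$,*

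$$\frac{\sigma}{2(L+\sigma)}\leqslant\frac12-r_{\rm mon}(L)\leqslant\frac CL,\qquad\frac14\sqrt{\frac\sigma L}\leqslant\frac12-r_{\rm grad}(L)\leqslant\frac C{\sqrt L}.$$

*Proof:* The left inequalities follow from Theorem 3. For the right ones, apply Lemma 3 with $I=[1/4,1/2]$, and Lemma 4. Let $C_1\sqrt\nu$ bound the error in (15) for both problems. For small $\nu\in\mathcal G$, take $r=1/2-C_1\sqrt\nu$. Then

$$\gamma_2\leqslant(2r-1)+C_1\sqrt\nu<0,$$

so the method breaks down on both problems.

The Lipschitz constant is at most $C_2\nu^{-1/2}$ in Problem 4.2 and at most $C_2\nu^{-1}$ in Problem 4.1, whose map is the gradient of a convex quadratic. In each case choose the smallest $\nu\in\mathcal G$ for which this bound does not exceed $L$. Consecutive elements of $\mathcal G$ have ratio $\rho$, so $\sqrt\nu=O(L^{-1})$ in the first case and $\sqrt\nu=O(L^{-1/2})$ in the second. □

The last problem shows that (11) has the correct order in $L$, $\sigma$, $R$ and $\varepsilon$ simultaneously.

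**Problem 4.3.** Let $r>0$, $\chi=1+1/r$, and

$$L\geqslant L_1:=\max\Big\{\frac2\beta,\frac{4\sigma}{\rho(1-\rho)}\Big\}.$$

Choose $\alpha\in\mathcal G$ such that $h=\chi\alpha$ satisfies $2/L\leqslant h<2/(\rho L)$. Then $\sigma h<(1-\rho)/2$. Identify $\mathbb R^4$ with $\mathbb C^2$, and put $\omega=2\sigma h+\mathrm i$ and $\zeta=(1-\omega)/h$. For a small $g>0$, let

$$F(x)=\begin{pmatrix}0&-g\bar\omega\\ g\omega&\zeta\end{pmatrix}x,\qquad e=(1,gh),\qquad\Omega=\mathbb Ce,\qquad x_0=\frac{R\,e}{\|e\|}.$$

The Hermitian part of the matrix is $\operatorname{diag}(0,\operatorname{Re}\zeta)$ with $\operatorname{Re}\zeta>0$, so $F$ is monotone. Its only zero is $0\in\Omega$. Its norm is at most $\sqrt2/h+g|\omega|$, which is less than $L$ for small $g$.

**Theorem 6** *Let $r>0$, $L\geqslant L_1$ and $R>0$. For every sufficiently small $\varepsilon>0$, the TTMDY method applied to Problem 4.3 with $g=4\varepsilon/R$ does not break down, and*

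$$N(\varepsilon)\geqslant\frac{\rho^4}{1024}\cdot\frac{L^4R^2}{\sigma^2\varepsilon^2}.$$

*For $r\geqslant1/2$, this matches (11) up to a factor depending only on $\rho$.*

*Proof:* In this proof the implied constants are independent of $g$ and $k$. Put $f=(-gh\bar\omega,1)$. Then

$$F(e)=gf,\qquad F(f)=(-g\bar\omega,\ \zeta-g^2h|\omega|^2).$$

Write $x_k=\xi_ke$, so that $F_k=g\xi_kf$. By (4), $d_k=-\chi_kF_k$ for complex numbers $\chi_k$, with $\chi_0=1$. If iteration $k$ is carried out and $h_k=\alpha_k\chi_k$, then

$$F(z_k)=g\xi_k\big(g\bar\omega(h_k-h),\ \ 1-h_k\zeta+h_kg^2h|\omega|^2\big).$$

By (10), $|h_k|\leqslant1/\sigma$ and $\lambda_k\leqslant1/\sigma$. Projecting onto $\mathbb Ce$ gives

$$\frac{\xi_{k+1}}{\xi_k}=1-\lambda_kg^2\big[\bar\omega(h_k-h)+h(1-h_k\zeta)+O(g^2)\big]. \tag{16}$$

In particular $\eta_k=O(g^2)$, and (5) yields

$$\chi_{k+1}=\Phi(\chi_k)+O(g^2),\qquad\Phi(t)=1+\frac t{r|t|}.$$

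We have $\Phi(1)=\Phi(\chi)=\chi$. The real derivative of $\Phi$ at $\chi$ has norm $1/(1+r)<1$, so $\Phi$ is a contraction on a fixed disc about $\chi$. For small $g$, induction now gives $\chi_k=\chi+O(g^2)$ uniformly in $k\geqslant1$. Hence $\gamma_k=\operatorname{Re}\chi_k>0$, and no breakdown occurs.

For $k\geqslant1$,

$$\alpha J_k=\frac{\alpha|\chi_k|^2}{\operatorname{Re}\chi_k}\Big(\frac{\operatorname{Re}\zeta}{\|f\|^2}+\sigma\Big)=1-\sigma h+O(g^2).$$

By (14), $\alpha_k=\alpha$ for small $g$. Consequently

$$h_k=h+O(g^2),\qquad1-h_k\zeta=\omega+O(g^2),\qquad\lambda_k=\frac{2\sigma h^2}{|\omega|^2}+O(g^2).$$

Substitute these in (16). Since $\operatorname{Re}\omega=2\sigma h$ and $|\omega|>1$, for small $g$ we obtain

$$\Big|\frac{\xi_{k+1}}{\xi_k}\Big|^2=1-\frac{8\sigma^2h^4g^2}{|\omega|^2}+O(g^4)\geqslant\exp(-8\sigma^2h^4g^2),\quad k\geqslant1.$$

Also $|\xi_1/\xi_0|\geqslant3/4$ for small $g$, and $\|f\|\geqslant\|e\|$. As $gR=4\varepsilon$, it follows that

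$$\|F_k\|\geqslant3\varepsilon\exp(-4\sigma^2h^4g^2k).$$

The right side exceeds $\varepsilon$ whenever $4\sigma^2h^4g^2k\leqslant1$. Thus $N(\varepsilon)>R^2/(64\sigma^2h^4\varepsilon^2)$, and $h<2/(\rho L)$ gives the stated bound. Finally, if $r\geqslant1/2$ and $L\geqslant L_1$, then $\tau\geqslant\rho/(20L)$ in (11), which proves the last assertion. □

Problem 4.3 depends on $\varepsilon$ and uses a subspace constraint. We do not know whether the factor $L^4/\sigma^2$ is also necessary when $\Omega=\mathbb R^n$.
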